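# Learning at the Rate of Density Estimation: Two-Decision Compound Problems with Full Feedback or Test Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sequential compound problem with two decisions, an unknown bounded loss, and samples from a known but otherwise arbitrary dominated family. When both losses are revealed, the minimax regret equals, up to logarithmic factors, $n^{-1/2}$ plus the $L^1$ risk of estimating the average sample density from a random half of the samples. A companion formula gives the best regret of rules that, like Shubert's, learn only from the losses incurred at random test steps. Polynomial rates are determined by the estimation of mixtures from identically distributed samples, although no such comparison holds uniformly over families.

## I. INTRODUCTION

In the sequential compound decision problem a decision-maker meets the same statistical problem $n$ times, while its parameter $\theta_t$ follows an arbitrary sequence fixed in advance. At step $t$ he sees a sample $X_t$ with density $f_t$ and takes one of two decisions. He then suffers a random loss, whose distribution depends only on $\theta_t$ and the decision. His regret is the excess of his average risk over that of the best fixed decision function, that is, over the Bayes envelope.

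Shubert [14] proposed a rule for an unknown loss function. A coin marks some steps as tests, at which the decision is random, and only the results of these steps are remembered. He remarked that the rate of convergence might depend on the family $\mathcal P$ of sample densities. In fact uniform convergence itself can fail, since his proof treats the set of priors as compact (see the remark after Lemma 5).

We ask which property of $\mathcal P$ sets the rate. Is the decision-maker any worse off than a statistician who receives samples afterwards, all at once, and has only to estimate their average density?

Earlier work falls into three groups.

(1) *Finite problems.* Van Ryzin [15] treats finitely many parameter values, with constants that depend on the family. Cesa-Bianchi, Lugosi and Stoltz [5] find the rate for finitely many actions when only a fraction of the outcomes is seen.

(2) *Constrained sample distributions.* Rakhlin, Sridharan and Tewari [13] bound the regret by sequential complexities, and Haghtalab, Roughgarden and Shetty [8] treat bounded densities. Blanchard and Kpotufe [4] give conditions for vanishing regret under general families and leave optimal rates open. In these works the loss may depend on the sample in any way, so the competing decision functions must in general be restricted. Blanchard, Hanneke and Jaillet [3] allow all decision functions and study consistency.

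(3) *Comparison through entropy.* Under growth conditions on entropy, Yang [16] matches classification with estimation, and Rakhlin and Sridharan [12] match online with offline regression.

We know of no earlier result that gives the rate for every family. Our assumptions are these:

(1) The decision-maker knows $n$ and $\mathcal P$, which may be any dominated family. Of the losses he knows only that they lie in $[0,1]$.

(2) Either he is told both losses after each step, or he is told the incurred loss and learns from test steps only.

Call the two minimax regrets $V_n$ and $V_n^{\rm test}$. Let $e_n(p)$ be the minimax $L^1$ risk of estimating $n^{-1}\sum f_t$ when each sample is kept with probability $p$, and put
$$\beta_n(p)=e_n(p)+(np)^{-1/2}.$$
Theorem 1 states that
$$V_n\approx\beta_n(1/2),\qquad V_n^{\rm test}\approx\inf_{0<p\le1/2}\{p+\beta_n(p)\}.$$
Each ratio lies between $c(\log n)^{-1/2}$ and $C\log n$, with absolute constants. For complementary zero-one losses the first formula also holds when only the incurred loss is told.

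Theorem 2 relates $e_n(p)$ to ordinary density estimation. If mixtures of $\mathcal P$ have minimax rate $n^{-\gamma}$ under i.i.d. sampling, $0<\gamma\le 1/2$, the two regrets have exponents $\gamma$ and $\gamma/(1+\gamma)$. Theorem 3 shows that the i.i.d. risk nevertheless cannot replace $e_n(p)$ in Theorem 1.

The idea of the upper bound is as follows. Against a prior on sequences, the error of a forecast is the sum of all its later revisions and a final remainder. Revisions made on one dyadic time scale form a martingale. Decoupling this martingale produces a new compound problem in which all the data may be read at once.

## II. THE GENERIC DECISION PROBLEM

Let $(\Xi,\mathfrak X,\mu)$ be a $\sigma$-finite measure space with $\mathfrak X$ countably generated. Let $\mathcal P$ be a nonempty set of probability densities, and fix $f_0\in\mathcal P$. We write $\|\cdot\|$ for the norm of $L^1(\mu)$ and $\langle h,g\rangle=\int hg\,d\mu$. The letters $c,C$ denote positive absolute constants, and $\sigma_1,\sigma_2,\dots$ are independent fair signs. A *prior* always has finite support.

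A parameter $\theta$ consists of a density $f\in\mathcal P$ and a distribution of the losses $(L(1),L(2))$ on $[0,1]^2$. Given $\theta$, the sample and the losses are independent. Since the loss is unknown, $\Theta$ is the set of all such parameters. Let $\Theta_0$ consist of those with $(L(1),L(2))\in\{(0,1),(1,0)\}$; there either loss determines the other. Put
$$\Delta=\mathbf E\{L(2)-L(1)\},\qquad g=\Delta f .$$
A decision function is a measurable $h:\Xi\to[-1,1]$, which takes decision 1 with probability $(1+h(x))/2$. Its risk is
$$\tfrac12\mathbf E\{L(1)+L(2)\}-\tfrac12\langle h,g\rangle. \tag{2.1}$$

Define
$$S_n=\sup_{f_1,\dots,f_n\in\mathcal P}\mathbf E\Big\|\sum_{t\le n}\sigma_tf_t\Big\|.$$
This is nondecreasing in $n$ and at least $\sqrt{n/2}$. Let $\xi_t$ be at most $n$ independent random elements of the form $af$, with $|a|\le1$ and $f\in\mathcal P$. Symmetrization and contraction give
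$$\mathbf E\Big\|\sum(\xi_t-\mathbf E\xi_t)\Big\|\le2S_n. \tag{2.2}$$

**Lemma 1.** If $f$ is drawn from a prior on $\mathcal P$ and $w=\mathbf Ef$, then $\mathbf E\int f\,I\{f>nw\}\,d\mu\le3S_n/n$ for all $n\ge1$.

*Proof.* Take independent copies $f_1,\dots,f_n$ of $f$. At each point $x$, Markov's inequality shows that $n-1$ given copies are all at most $nw(x)$ with probability at least $1/3$. Hence, pointwise,
$$\mathbf E\Big|\sum\sigma_tf_t\Big|\ge\mathbf E\max_tf_t\ge\frac n3\,\mathbf E\{f\,I\{f>nw\}\}.$$
Integrate over $x$. ∎

We will use the minimax theorem in the following form.

**Lemma 2.** Let $\mathcal U$ be a bounded convex set in $L^1$ of a $\sigma$-finite measure, closed under a.e. convergence. Let $r(u,\omega)$ be bounded, convex in $u\in\mathcal U$, and lower semicontinuous in $u$ under a.e. convergence. Let the functions $r(u,\cdot)$ be equicontinuous on a separable metric space. If for every prior on $\omega$ some $u$ has mean risk at most $v$, then some $u$ has $r(u,\omega)\le v$ for all $\omega$.

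*Proof.* Take a dense sequence $\omega_1,\omega_2,\dots$. Separation in $\mathbb R^j$ gives $u_j$ with $r(u_j,\omega_i)\le v+1/j$ for $i\le j$. By Komlós' theorem [10], a bounded sequence in $L^1$ has a subsequence whose Cesàro means converge a.e. The limit has risk at most $v$ at every $\omega_i$, hence everywhere. ∎

## III. THE ESTIMATION PROBLEM

Let $X_1,\dots,X_n$ be independent with densities $f_1,\dots,f_n\in\mathcal P$. Their *$p$-record* is obtained by keeping each sample independently with probability $p$ and replacing the others by blanks. Define
$$e_n(p)=\inf_\varphi\sup_{f_1,\dots,f_n}\mathbf E\Big\|\varphi-\frac1n\sum f_t\Big\|,$$
where $\varphi$ is an $L^1$-valued function of the record. Its Bayes counterpart is
$$B_n(p)=\sup_{\text{priors on }\mathcal P^n}\mathbf E\Big\|\sum f_t-\mathbf E\Big(\sum f_t\,\Big|\,\text{record}\Big)\Big\|.$$

If $\varphi$ is a possibly randomized estimate of $F$ based on a $\sigma$-field $\mathcal G$, Jensen's inequality gives
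$$\mathbf E\|F-\mathbf E(F|\mathcal G)\|\le2\,\mathbf E\|F-\varphi\|. \tag{3.1}$$

**Lemma 3.** For all positive integers $n,k$ and $0<p\le1$:

(a) $ne_n(p)\le B_n(p)\le2ne_n(p)$.

(b) $B_n(p)\le B_{n+1}(p)$ and $\sqrt{k/8}\,B_n(p)\le B_{kn}(p)\le2kB_n(p)$.

(c) $S_n\le4B_n(p)+\sqrt n$ if $p\le1/2$.

(d) $B_n(1/2)\le4B_n(1)+2S_n$.

*Proof.* (a) The second inequality is (3.1). For the first, apply Lemma 2 to estimates that are subprobability densities, regarded as functions of the record and of $x$. They are bounded in $L^1$ once the dominating measure of the record is replaced by an equivalent probability. Fatou's lemma gives closedness and semicontinuity, and the risks are uniformly Lipschitz in $(f_1,\dots,f_n)$.

(b) For monotonicity, append the known density $f_0$. For the upper bound, estimate $k$ blocks separately and use (3.1). For the lower bound, concatenate $k$ independent copies of a prior. The error is then a sum of independent centered errors $R_i$. By symmetrization and Khintchine's inequality, pointwise,
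$$\mathbf E\Big|\sum R_i\Big|\ge8^{-1/2}\,\mathbf E\Big(\sum R_i^2\Big)^{1/2}\ge(8k)^{-1/2}\sum\mathbf E|R_i|.$$

(c) Fix $f_1,\dots,f_n$, and let the $t$-th density be $f_t$ or $f_0$ according to $\sigma_t$. Given the positions of the blanks, the errors at different steps are independent and centered. Discarding the errors at kept steps therefore cannot increase the mean norm. Averaging next over the positions, we get
$$B_n(p)\ge\tfrac12\mathbf E\Big\|\sum_{t\text{ blank}}\sigma_t(f_t-f_0)\Big\|\ge\frac{1-p}2\Big(\mathbf E\Big\|\sum\sigma_tf_t\Big\|-\sqrt n\Big).$$

(d) Twice the sum of the kept densities differs from the full sum by a sum $\sum\sigma_tf_t$. The kept sum can be estimated with error at most $B_n(1)$. Apply (3.1). ∎

## IV. THE SEQUENTIAL COMPOUND DECISION PROBLEM

Let $\theta_1,\dots,\theta_n$ be fixed, with samples and losses independent across steps. If $h_t$ is the decision function used at step $t$, then by (2.1) the regret is
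$$\frac1{2n}\Big(\Big\|\sum g_t\Big\|-\sum\mathbf E\langle h_t,g_t\rangle\Big). \tag{4.1}$$
Let $V_n$ be its minimax value over $\Theta^n$ when both losses are told after each step.

A *test-step rule* fixes probabilities $p_1,\dots,p_n$ and makes step $t$ a test with probability $p_t$, independently. At a test the decision is made by a fair coin. At any other step it may depend on the current sample and on the times, samples, decisions and incurred losses of earlier tests. Shubert's rule is of this kind. Let $V_n^{\rm test}$ be the minimax regret of such rules over $\Theta^n$.

For lower bounds we use an auxiliary game on $\Theta_0^n$. After each decision, the sample and both losses are retained with probability $p$ and otherwise forgotten. Call its minimax regret $V_n^0(p)$. Clearly $V_n^0(1)\le V_n$.

The next lemma turns a statement about decisions into one about estimation. Let $n\ge2$ and
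$$J=\lceil3456\log(1+n^2)\rceil,\qquad N=(2J+1)n.$$
Divide $1,\dots,N$ into consecutive blocks of length $n$. Given an exchangeable prior on $\mathcal P^N$, let $\mathcal F_m$ be generated by the first $m$ entries of the $p$-record. Let $q_m=\mathbf E(f_N|\mathcal F_m)$, and let $T$ be the average density of the last block. Then $q_m=\mathbf E(f_t|\mathcal F_m)$ for every $t>m$, and $q_m=\mathbf E(T|\mathcal F_m)$ for $m\le N-n$.

**Lemma 4.** Suppose that for every exchangeable prior and every multiple $m\le N-2n$ of $n$,
$$\mathbf E\|T-q_m\|\le\mathbf E\|q_{m+n}-q_m\|+\eta. \tag{4.2}$$
Then $B_n(p)\le C\sqrt{\log n}\,(n\eta+S_n)$.

*Proof.* Put $s=S_n/n$ and $b=B_N(p)/N$, and fix an exchangeable prior. Exchanging corresponding terms of two blocks at random shows that their averages differ by at most $2s$ in mean norm. Hence $T$ is within $2s$, in mean norm, of the average over any union of blocks.

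Let $m_j=(J+j)n$ for $0\le j\le J$. Estimating $T$ by the posterior mean of the average over the first $J$ blocks, we get from (3.1)
$$\mathbf E\|T-q_{m_0}\|\le2\Big(\frac{B_{Jn}(p)}{Jn}+2s\Big)\le6b+4s.$$

We now find a small increment of the martingale $q_{m_j}$. Let $w=\mathbf Ef_1$ and $T^\circ=\min(T,nw)$. By convexity and Lemma 1, $\mathbf E\|T-T^\circ\|\le3s$. So the martingale
$$r_j=\mathbf E(T^\circ|\mathcal F_{m_j})-\mathbf E(T^\circ|\mathcal F_{m_0})$$
satisfies $|r_j|\le nw$ and $\mathbf E\|r_j\|\le a:=6b+10s$.

On $\{w>0\}$ put $\lambda=w/n$ and
$$\psi(u)=(\lambda+|u|)\log(1+|u|/\lambda)-|u|.$$
Then $\psi''(u)=1/(\lambda+|u|)$ and $\psi(r_J)\le|r_J|\log(1+n^2)$. Taylor's formula and the martingale property give
$$\sum_{j<J}\mathbf E\int\frac{(r_{j+1}-r_j)^2}{\lambda+|r_j|+|r_{j+1}|}\,d\mu\le2\,\mathbf E\int\psi(r_J)\,d\mu\le2a\log(1+n^2).$$
Each denominator has mean integral at most $3a$, since $1/n\le a$. By the Cauchy–Schwarz inequality,
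$$\sum_{j<J}\big(\mathbf E\|r_{j+1}-r_j\|\big)^2\le6a^2\log(1+n^2).$$
Hence $\mathbf E\|r_{j+1}-r_j\|\le a/24$ for some $j<J$.

For this $j$ we have $\mathbf E\|q_{m_{j+1}}-q_{m_j}\|\le a/24+6s$. By (4.2), $q_{m_j}$ estimates $N^{-1}\sum f_t$ with error at most
$$a/24+8s+\eta\le b/4+9s+\eta.$$
An arbitrary prior becomes exchangeable when the steps are permuted at random, so (3.1) gives $b\le b/2+18s+2\eta$. Thus $b\le36s+4\eta$. Finally, Lemma 3(b) gives $B_n(p)\le\sqrt{8(2J+1)}\,nb$. ∎

**Lemma 5.** If $n\ge2$ and $1/n\le p\le1$, then
$$S_n\le2nV_n^0(p)\qquad\text{and}\qquad\beta_n(p)\le C\sqrt{\log n}\;V_n^0(p).$$

*Proof.* Fix a rule whose regret never exceeds $v$. Taking $\Delta_t=\sigma_t$ makes every $\mathbf E\langle h_t,g_t\rangle$ vanish, so $S_n\le2nv$.

Next take the two constant sequences with $f=f_0$ and $\Delta=\pm\delta$, where $\delta=(np)^{-1/2}/4$. The laws of the retained data have divergence at most $3np\delta^2$, hence total variation distance at most $1/2$. The mean of the two regrets is therefore at least $\delta/4$, and $(np)^{-1/2}\le16v$.

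It remains, by Lemmas 3(a) and 4, to verify (4.2) with $\eta=4v$. Given $\mathcal F_m$, draw $\tilde f_1,\dots,\tilde f_n$ independently from the conditional law of $f_N$. Run the rule on the sequence whose $t$-th parameter has
$$(f,\Delta)=\begin{cases}(f_{m+t},+1)&\text{if }\sigma_t=1,\\(\tilde f_t,-1)&\text{if }\sigma_t=-1.\end{cases}$$
Feed it entry $m+t$ of the record in the first case and a simulated entry in the second.

Given $\mathcal F_{m+t-1}$ and the earlier signs and simulations, the mean of $g_t$ is $(q_{m+t-1}-q_m)/2$. Since $q$ is a martingale,
$$\mathbf E\langle h_t,g_t\rangle\le\tfrac12\mathbf E\|q_{m+n}-q_m\|.$$
On the other hand, Jensen's inequality and exchangeability give
$$\mathbf E\Big\|\sum g_t\Big\|\ge\tfrac12\mathbf E\Big\|\sum_{t\le n}(f_{m+t}-q_m)\Big\|=\frac n2\,\mathbf E\|T-q_m\|.$$
Substitution in (4.1) yields (4.2). ∎

For example, the point masses on the integers form a dominated family with $S_n=n$. Every rule then has maximal regret at least $1/2$.

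## V. THE DECISION RULE

Fix $p\le1/2$. With probability $p$, step $t$ yields the signal $Z_t=(X_t,Y_t)$; otherwise $Z_t$ is blank. Here $Y_t=\pm1$ is independent of $X_t$ and has mean $\Delta_t/2$.

Under full feedback, $Y_t$ is drawn with conditional mean $(L_t(2)-L_t(1))/2$. At a test step with decision $d$, it is drawn with conditional mean $(-1)^dL_t(d)$. In both cases the law of $Z_t$ depends only on $(f_t,\Delta_t)$.

In this section $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$. Against a prior on parameter sequences, the rule is
$$h_t=\operatorname{sign}\hat g_t,\qquad\hat g_t=\mathbf E(g_t|\mathcal F_{t-1}). \tag{$*$}$$
Lemma 2 will remove the prior. We first bound the error when all signals are read at once.

**Lemma 6.** For every prior on sequences of length $k\le n$,
$$\mathbf E\Big\|\sum g_t-\mathbf E\Big(\sum g_t\,\Big|\,\mathcal F_k\Big)\Big\|\le Cn\beta_n(p).$$

*Proof.* Regard $Y_t$ as defined, though unseen, at blank steps too. By (2.2), $2\sum Y_tf_t$ is within $4S_n$ of $\sum g_t$ in mean norm. Let $f_t^\pm$ equal $f_t$ if $Y_t=\pm1$ and $f_0$ otherwise. Then
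$$\sum Y_tf_t=\sum f_t^+-\sum f_t^-+f_0\sum Y_t.$$
Replacing each kept sample that has $Y_t=-1$ by a fresh sample from $f_0$ produces a $p$-record for $(f_t^+)$. So $\sum f_t^+$ can be estimated with error at most $B_n(p)$, and likewise $\sum f_t^-$. Also $p^{-1}\sum_{\rm kept}Y_t$ estimates $\sum Y_t$ with error at most $\sqrt{n/p}$. Now use (3.1) and Lemma 3(a),(c). ∎

The passage to forecasts uses the following theorem of Hitczenko [9]. Let $d_i$ be integrable real random variables adapted to a filtration $(\mathcal G_i)$. Given the whole filtration, draw $d_i'$ independently, each from the conditional law of $d_i$ given $\mathcal G_{i-1}$. Then
$$\mathbf E\Big|\sum d_i\Big|\le C\,\mathbf E\Big|\sum d_i'\Big|. \tag{5.1}$$
Integration over $x$ extends (5.1) to $L^1$-valued variables, as in [6]. For earlier uses of duality and decoupling in online learning, see [1], [7], [13].

**Lemma 7.** For $n\ge2$ and every prior on sequences of length $n$,
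$$\mathbf E\Big\|\sum(g_t-\hat g_t)\Big\|\le Cn\beta_n(p)\log n.$$

*Proof.* Append known parameters with $g=0$ to reach a length $2^Q<2n$. For a dyadic interval $I=(a,b]$ with midpoint $m$ and length at least 2, put
$$G_I=\sum_{a<t\le m}g_t,\qquad R_I=G_I-\mathbf E(G_I|\mathcal F_m),\qquad D_I=\mathbf E(R_I|\mathcal F_b).$$
Thus $D_I$ is the revision that the right half of $I$ makes to the estimate of the left half.

Follow the conditional mean of $g_t$ along the right endpoints of the dyadic intervals containing $t$. The endpoint changes only when $t$ lies in a left half. Therefore
$$\sum_t(g_t-\hat g_t)=\sum_t\big[\mathbf E(g_t|\mathcal F_t)-\hat g_t\big]+\sum_{j=1}^Q\sum_{|I|=2^j}D_I+\sum_t\big[g_t-\mathbf E(g_t|\mathcal F_{2^Q})\big]. \tag{5.2}$$
Lemma 6 bounds the last sum.

Fix $j$. Given the original signals, draw independently for each $I=(a,b]$ of length $2^j$ a copy of the entire experiment, parameters and signals, from its conditional law given $\mathcal F_a$. Let $G_I',R_I',D_I'$ be computed in the copy belonging to $I$. Since $D_I$ is $\mathcal F_b$-measurable, (5.1) applies and gives
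$$\mathbf E\Big\|\sum_ID_I\Big\|\le C\,\mathbf E\Big\|\sum_ID_I'\Big\|\le C\,\mathbf E\Big\|\sum_IR_I'\Big\|.$$
The second inequality is Jensen's, conditioning on the original signals and on the signals of each copy up to its time $b$.

Now fix the original signals. From each copy take the left half of its interval, and concatenate these pieces. The result is a sequence of at most $n$ parameters drawn from a prior, together with signals generated from them in the usual way. Because the copies are independent, $\sum_IR_I'$ is exactly the error of the posterior mean of $\sum_IG_I'$ in this new experiment. Lemma 6 bounds its mean norm by $Cn\beta_n(p)$.

For the first sum in (5.2), make the same construction with intervals of length one. By (5.1) and Jensen's inequality, its mean norm is at most $C\,\mathbf E\|\sum(g_t'-\hat g_t)\|$. Given the original signals, the $g_t'$ are independent with means $\hat g_t$. So this term is at most $CS_n\le Cn\beta_n(p)$, by (2.2) and Lemma 3.

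Adding the $Q+2$ contributions proves the lemma. ∎

**Theorem 1.** For every family $\mathcal P$ as in Section II and every $n\ge4$,
$$\frac{c\,\beta_n(1/2)}{\sqrt{\log n}}\le V_n^0(1)\le V_n\le C\beta_n(1/2)\log n. \tag{5.3}$$
With $\beta_n^*=\inf_{0<p\le1/2}\{p+\beta_n(p)\}$,
$$\frac{c\,\beta_n^*}{\sqrt{\log n}}\le V_n^{\rm test}\le C\beta_n^*\log n. \tag{5.4}$$

*Proof.* Under any prior, rule $(*)$ has $\mathbf E\langle h_t,g_t\rangle=\mathbf E\|\hat g_t\|$. Its mean regret is therefore at most
$$\frac1{2n}\mathbf E\Big\|\sum(g_t-\hat g_t)\Big\|\le C\beta_n(p)\log n.$$
The regret (4.1) is affine in the bounded functions $h_t(Z_1,\dots,Z_{t-1},x)$ and continuous under their a.e. convergence. It is uniformly Lipschitz in $(f_t,\Delta_t)_{t\le n}$. Lemma 2, with finite dominating measures, gives a single rule meeting this bound for every sequence.

Taking $p=1/2$ proves the upper bound in (5.3). Deciding at random on the test steps multiplies each $\mathbf E\langle h_t,g_t\rangle$ by $1-p$ and adds at most $p/2$ to the regret. This proves the upper bound in (5.4).

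The lower bound in (5.3) follows from Lemma 5 with $p=1$ and Lemma 3(a),(d).

Finally, take a test-step rule with maximal regret $v$, and let $\bar p=n^{-1}\sum p_t$. The constant losses $(0,1)$ give $v\ge\bar p/2$. If $\bar p>1/4$ we are done, because $\beta_n^*\le C$.

Otherwise put $p=\max(2\bar p,2/n)\le1/2$, and select $n'=\lceil n/2\rceil$ steps with $p_t\le p$. At all other steps place a fixed parameter with $g=0$. A player of the auxiliary game of length $n'$ can simulate those steps and thin his own data to the rates $p_t$. He then uses $1-p_t$ times the decision function that the given rule would use if step $t$ were not a test. This reproduces the bracket in (4.1), so
$$v\ge\tfrac12V_{n'}^0(p)\ge c\,\beta_n(p)/\sqrt{\log n}$$
by Lemmas 5 and 3(a),(b). Since $p\le4v+2\beta_n(p)$, the theorem follows. ∎

## VI. IDENTICALLY DISTRIBUTED SAMPLES

Let $\varepsilon_k$ be the minimax $L^1$ risk of estimating an unknown finite mixture of members of $\mathcal P$ from $k$ i.i.d. samples. Let
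$$\Gamma=\sup_{\text{priors on }\mathcal P}\mathbf E\,\mathrm{KL}(f\,\|\,\mathbf Ef)$$
be the information capacity of the family.

**Theorem 2.** Let $1/n\le p\le1/2$.

(a) $\varepsilon_{\lceil6np\rceil}\le C\beta_n(p)$.

(b) $\Gamma\le C\big(1+\sum_{j\ge0}\varepsilon_{2^j}\big)$.

(c) Suppose $\Gamma<\infty$. Put $H=\lceil\log_2(n^2(1+\Gamma))\rceil$ and $k=\lfloor np/(4H)\rfloor$. If $k\ge1$, then
$$e_n(p)\le C\sqrt{\log n}\,\big(H\varepsilon_k+n^{-1/2}\big).$$

*Proof.* (a) Toss $n$ coins and fill the kept positions with samples from the mixture. This gives a $p$-record for densities $f_t$ drawn independently from the mixing law. By (2.2), their average is within $2S_n/n$ of the mixture in mean norm. A supply of $\lceil6np\rceil$ samples runs out with probability at most $2^{-6np}$, in which case we report zero. Apply Lemma 3(a),(c).

(b) Form the uniform mixture of the $n$ random densities used in Lemma 3(c). Sample from it by drawing $k\le n/2$ indices, and reveal these indices and their signs. Each index remains undrawn with probability at least $1/2$. The argument of Lemma 3(c), with (3.1), gives
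$$S_n/n\le8\varepsilon_k+n^{-1/2}\qquad(1\le k\le n/2). \tag{6.1}$$
Since $\log y\le\sum_{j\ge0}I\{y>2^j\}$, Lemma 1 gives $\Gamma\le3\sum_{j\ge0}2^{-j}S_{2^j}$. Apply (6.1).

(c) We verify (4.2) with $\eta=2H\varepsilon_k+2S_n/n+2/n$. Lemmas 3(a) and 4 and inequality (6.1) then finish the proof. By conditioning on $\mathcal F_m$ we may take $m=0$, with at least two blocks remaining.

Call a pair $(i,U)$, consisting of a time and a random variable, *admissible* if, given $U$ and $\mathcal F_i$, the later densities are exchangeable and generate the later record in the usual way. Then $(i',U)$ is admissible for $i'\ge i$. Put
$$q_i^U=\mathbf E(f_N|U,\mathcal F_i),\quad\Psi(i,U)=\mathbf E\|q_i^U-q_0\|,\quad\kappa(i,U)=\mathbf E\,\mathrm{KL}(q_i^U\|q_i).$$
By Jensen's inequality, $\Psi$ is nondecreasing in $i$.

Start with $i=0$ and $U$ equal to the average of all the densities. Then $q_0^U=U$, so
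$$\Psi\ge\mathbf E\|T-q_0\|-2S_n/n,\qquad\kappa\le\Gamma.$$

Given an admissible $(i,U)$, let $U'$ consist of $k$ fresh i.i.d. samples from the mixture $q_i^U$. The pair $(i,U')$ is admissible, and $q_i^{U'}=\mathbf E(q_i^U|U',\mathcal F_i)$. By (3.1),
$$\Psi(i,U')\ge\Psi(i,U)-2\varepsilon_k.$$
Let $\ell=\lceil2k/p\rceil$, and let $W$ denote the next $\ell$ entries of the record. We use the chain rule for mutual information, as in the pinning lemma [11], and then data processing:
$$p\sum_{i'=i}^{i+\ell-1}\kappa(i',U')=I(U';W|\mathcal F_i)\le I(U';U|\mathcal F_i)\le k\,\kappa(i,U).$$
So some $i'$ in this range has $\kappa(i',U')\le\kappa(i,U)/2$.

Repeat this step $H$ times. We reach a time $i\le H\ell\le n$ with $\kappa\le n^{-2}$, having lowered $\Psi$ by at most $2H\varepsilon_k$. Pinsker's inequality then gives
$$\mathbf E\|q_n-q_0\|\ge\mathbf E\|q_i-q_0\|\ge\Psi-2/n,$$
which is (4.2). ∎

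**Corollary.** Fix $\mathcal P$ and $0<\gamma\le1/2$. Then $V_n\le n^{-\gamma}(\log n)^{O(1)}$ if and only if $\varepsilon_n\le n^{-\gamma}(\log n)^{O(1)}$. If $\varepsilon_n+n^{-1/2}=n^{-\gamma+o(1)}$, then
$$V_n=n^{-\gamma+o(1)},\qquad V_n^{\rm test}=n^{-\gamma/(1+\gamma)+o(1)}.$$

*Proof.* Polynomial decay of $\varepsilon_n$ makes $\Gamma$ finite by Theorem 2(b), so $H=O(\log n)$. The claims about $V_n$ follow from (5.3) and Theorem 2(a),(c). For the upper bound on $V_n^{\rm test}$, take $p=p^*=n^{-\gamma/(1+\gamma)}$ in (5.4). For the lower bound, either $p\ge p^*$, or Theorem 2(a) and the monotonicity of $\varepsilon_k$ give $\beta_n(p)\ge(np^*)^{-\gamma+o(1)}$. The latter is trivial when $np<1$. ∎

A finite family has $\gamma=1/2$, and we recover the exponent $1/3$ that Shubert reports for games. The densities in a large Hölder ball of smoothness $\alpha$ on $[0,1]^d$ have $\gamma=\alpha/(2\alpha+d)$ [17]. The best test-step rule for them has exponent $\alpha/(3\alpha+d)$.

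The constants in the corollary depend on the family, and this cannot be avoided. In the following example rare atoms carry the identity of a distribution, a device also used in [2].

**Theorem 3.** For every $n\ge4$ there is a finite family on a finite sample space with $\varepsilon_n\le Cn^{-1/6}$ and $V_n\ge c/\sqrt{\log n}$.

*Proof.* Put $M=2^{n+2}$ and $\delta=n^{-1/6}/2$. A *key* is a map $s:\{0,1\}^n\to\{1,\dots,M\}$. For $j\le n$ its two *shares of type $j$* are its restrictions to the two halves of the cube on which coordinate $j$ is constant. Together they determine $s$.

Let $\Xi_0$ be a finite probability space carrying independent fair signs $r_s$, one for each key. Let $\Xi_1$ be the set of all shares, with counting measure. On the disjoint union, the density $f_{s,j}$ equals $(1-\delta)(1+r_s)$ on $\Xi_0$ and gives mass $\delta/2$ to each share of $s$ of type $j$.

*Lower bound.* Draw $s$ uniformly and take $f_t=f_{s,t}$. For every $t$, give the observer both a random share of type $t$ and a sample from $1+r_s$. From these he can simulate the record.

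The shares leave exactly one value of $s$ undetermined, so $M$ keys remain. Each wrong key is consistent with the samples with probability $2^{-n}$, independently. The posterior is uniform on the $K$ consistent keys, and $\mathbf E(1/K)\le2^n/M=1/4$. The posterior mean of $r_s$ therefore has mean norm at most $\mathbf EK^{-1/2}\le1/2$, whereas $\|r_s\|=1$. By (3.1), $e_n(1/2)\ge1/8$, and Theorem 1 applies.

*Upper bound.* Let a mixture have weights $\tau_{s,j}$, and put $\alpha_s=\sum_j\tau_{s,j}$. Form three groups of $k=\lfloor n/3\rfloor$ samples. List every key obtained by joining a share from the first group to a complementary share from the second. The list has at most $n^2$ members.

Fix $s$ with $\alpha_s>0$. Put $u_j=\delta\tau_{s,j}/2$ and
$$z=k\Big(\sum_ju_j^2\Big)^{1/2}\ge\frac{k\delta\alpha_s}{2\sqrt n}.$$
Count the pairs, one sample from each of the first two groups, that come from the same component $f_{s,j}$ and show its first and second share respectively. The count has mean $z^2$ and variance at most
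$$z^2+2k^3\sum_ju_j^3\le z^2+2z^3.$$
By Chebyshev's inequality, $s$ is unlisted with probability at most $3/z$. Hence
$$\mathbf E\sum_{s\text{ unlisted}}\alpha_s^2\le\frac{6\sqrt n}{k\delta}\le Cn^{-1/3}.$$

Extend $r_s$ by zero on $\Xi_1$. Its mean under the mixture is $a_s=(1-\delta)\alpha_s$. The third group estimates all the listed $a_s$ with expected maximal error at most $C\sqrt{\log n/n}$. Choose a nonnegative vector $\hat a$ on the list, of sum at most one, nearest to these estimates in the maximum norm. Since $\sum|\hat a_s-a_s|\le2$,
$$\mathbf E\sum_{s\text{ listed}}(\hat a_s-a_s)^2\le C\sqrt{\log n/n}.$$
Report $1-\delta+\sum\hat a_sr_s$ on $\Xi_0$ and zero on $\Xi_1$. The $r_s$ are orthonormal, so the risk is at most $\delta+Cn^{-1/6}+C(\log n/n)^{1/4}\le Cn^{-1/6}$. ∎

## VII. FINAL REMARKS

A rule that sees only the incurred loss, but learns from every step, has minimax regret between $V_n$ and $V_n^{\rm test}$. On $\Theta_0$ its minimax regret is $V_n^0(1)$, which Theorem 1 determines up to logarithmic factors. For general losses we have not located it within that interval.

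The rule of Section V comes from a minimax argument, and we give no efficient way of computing it. We also do not know whether either logarithm in Theorem 1 is necessary. The upper one counts the dyadic scales, and the lower one arises because martingales in $L^1$ can have many large increments. With more than two decisions the Bayes envelope is no longer given by a scalar $L^1$ norm, and the dependence on their number remains to be found.
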